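\documentclass[letterpaper,10pt,twocolumn]{ieeeconf}
\usepackage[utf8]{inputenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\hess}{\operatorname{Hess}}
\newcommand{\vect}{\operatorname{vec}}
\renewcommand{\t}{^{\mathrm{T}}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\uff}{\bm{u}_{\mathrm{ff}}}
\newcommand{\half}{\frac{1}{2}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Convexity of Covariance Steering with Wasserstein Terminal Cost: A Proof by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of a theorem of Balci, Halder and Bakolas on discrete time covariance steering with a squared Wasserstein terminal cost. The theorem says that the performance index has a positive definite Hessian at every feedback gain whose terminal covariance dominates the desired covariance. We show that, given such a gain, the performance index equals a constant plus three squares. The first is a strictly convex quadratic, the second is a convex quadratic, and the third vanishes at the given gain. The theorem follows without computing any derivative of the Wasserstein term. Since the decomposition is global, it also shows that a stationary gain which meets the covariance condition is the unique global minimizer, even if the performance index is nonconvex elsewhere.
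\end{abstract}

\section{Introduction}
We consider the task of driving the state of a discrete time Gaussian linear system toward a prescribed normal distribution, at a cost that adds the control energy to a multiple of the squared Wasserstein distance from the target. As a function of the feedback gain, this cost can be nonconvex. The main theorem of Balci, Halder and Bakolas \cite[Thm.~2]{BHB} states that its Hessian is nevertheless positive definite wherever the terminal covariance dominates the desired one. Our purpose is to prove that theorem by expanding a single square.

\textit{Literature review:} Covariance control goes back to Hotz and Skelton \cite{HS}; see \cite{CGP} for finite horizons. The Wasserstein terminal cost was introduced in \cite{HW}, and the discrete time formulation used here is from \cite{BB20}. The proof in \cite{BHB} computes the gradient and then the Hessian through chains of Jacobians, using Kronecker products and sums, the commutation matrix and the matrix geometric mean. It then compares the four terms of the Hessian with the help of the L\"owner--Heinz theorem. We know of no other proof in the literature. Later, Balci and Bakolas \cite{BB22} obtained a semidefinite program by changing the policy parametrization, which avoids this Hessian. The squared distance is known to be convex in the covariance itself \cite[Sec.~6]{BJL}, \cite[Thm.~1]{NOFS}. That property is lost in a factor of the covariance \cite{BPAM}, and the gain enters through such a factor.

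The ingredients of our argument have classical origins. The matrix $T$ below is the optimal transport map between two centered Gaussians \cite{OP,DL}. The bound $T\preceq I$ is also a step in \cite{BHB}; we obtain it by the familiar eigenvector argument for the monotonicity of the square root. The nonnegativity of our square is an instance of Alberti's variational formula for the fidelity \cite{Alberti}, \cite[Thm.~2(i)]{BJL}, and a similar square is expanded for another purpose in \cite[Sec.~5]{BJL}. None of these results is assumed in our proofs.

\textit{Main contributions:} Our contribution is the decomposition \eqref{eq:decomp} and the resulting proof of \cite[Thm.~2]{BHB}, stated here as Theorem~\ref{thm:main}. The proof needs no formula for the gradient or Hessian of the Wasserstein term, and no theorem on operator monotonicity or concavity. The decomposition also gives the uniqueness of the global minimizer, with the covariance condition imposed at one stationary gain only. Positivity of the Hessian at that gain would by itself give only a local statement.

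\textit{Outline of the paper:} Sections~\ref{s:prelim} and~\ref{s:problem} fix the notation and the problem. Section~\ref{s:second} proves the main theorem, Section~\ref{s:first} deduces uniqueness, and Section~\ref{s:conclusion} closes the paper. The Appendix, on which nothing else depends, reads off the exact gradient and Hessian from the decomposition.

\section{Preliminaries}\label{s:prelim}
\subsubsection*{Notations}
The symbols $\succeq$ and $\succ$ refer to the L\"owner order on symmetric matrices, and $\|X\|_F^2:=\tr(X\t X)$. For a smooth real function $f$ of a matrix, we identify the Hessian at $X$ with the quadratic form
\[
\hess f(X)[Z]:=\frac{\mathrm{d}^2}{\mathrm{d}t^2}\Big|_{t=0}f(X+tZ).
\]
This form is nonnegative if $f$ is convex, and also if $X$ minimizes $f$.

\subsubsection*{Matrix square root}
We write $X^{\half}$ for the positive semidefinite square root of $X\succeq\bm 0$. It is smooth on the positive definite cone, by the inverse function theorem. Indeed, squaring is a smooth bijection of that cone, and its derivative $E\mapsto XE+EX$ is invertible: in an eigenbasis of $X$, it multiplies each entry of $E$ by a sum of two positive eigenvalues. The main proof uses this only to know that the Hessians exist.

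\section{Problem Set up}\label{s:problem}
The setting is that of \cite{BHB}. For $k=0,\dots,N-1$, let
\begin{equation}\label{eq:dyn}
x_{k+1}=A_kx_k+B_ku_k+G_kw_k,
\end{equation}
with $x_k\in\mathbb{R}^{n_x}$, $u_k\in\mathbb{R}^{n_u}$ and $w_k\in\mathbb{R}^{n_w}$. The vectors $x_0\sim\mathcal N(\mu_0,S_0)$ and $w_k\sim\mathcal N(0,S_w)$ are all independent, $S_0,S_w\succ\bm 0$, and each $G_k$ has full rank $n_x$. Stacking the states, inputs and disturbances over time turns \eqref{eq:dyn} into
\[
\bm x=\bm\Gamma x_0+\bm{H_u}\bm u+\bm{H_w}\bm w,\qquad x_N=\bm F\bm x,
\]
where $\bm F:=[\bm 0,\dots,\bm 0,I]$. With $\mathbf W:=\operatorname{blkdiag}(S_w,\dots,S_w)$, the uncontrolled trajectory has covariance
\[
\tilde S:=\bm\Gamma S_0\bm\Gamma\t+\bm{H_w}\mathbf W\bm{H_w}\t.
\]

The policies are $\bm u=\uff+\bm K(\bm x-\mathbb E[\bm x])$ with $\bm K$ causal. Following \cite{BB20}, they are parametrized by $\uff$ and the gain $\Th:=\bm K(I-\bm{H_u}\bm K)^{-1}$. The gain ranges over the subspace $\mathcal C\subset\mathbb{R}^{Nn_u\times(N+1)n_x}$ of matrices whose $n_u\times n_x$ blocks satisfy $\theta_{i,j}=\bm 0$ for $j>i$. For any matrix $\Th$ of this size, define
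\begin{equation}\label{eq:defs}
\begin{gathered}
\Omega:=\bm F(I+\bm{H_u}\Th),\qquad \Sigma:=\Omega\tilde S\Omega\t,\\
R:=\big(S_d^{\half}\Sigma S_d^{\half}\big)^{\half},
\end{gathered}
\end{equation}
where $\mathcal N(\mu_d,S_d)$, with $S_d\succ\bm 0$, is the desired distribution. Note that $\Omega$ is affine in $\Th$. For $\Th\in\mathcal C$, the matrix $\Sigma$ is the covariance of $x_N$.

Given $\lambda>0$, the performance index of \cite{BHB} is the sum of
\[
J_1(\uff):=\|\uff\|_2^2+\lambda\|\bm F(\bm\Gamma\mu_0+\bm{H_u}\uff)-\mu_d\|_2^2
\]
and
\begin{equation}\label{eq:J}
J(\Th):=\tr(\Th\tilde S\Th\t)+\lambda\tr(\Sigma+S_d-2R).
\end{equation}
The term $J_1$ is a quadratic with positive definite Hessian and does not involve $\Th$. Our conclusions on positivity of the Hessian and uniqueness of the minimizer therefore pass from $J$ to $J_1+J$, and we work with $J$ alone.

\begin{proposition}\label{prop:S}
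The matrix $\tilde S$ is positive definite.
\end{proposition}
\begin{proof}
By \eqref{eq:dyn}, the matrix $E:=[\bm\Gamma~~\bm{H_w}]$ is block lower triangular with diagonal blocks $I,G_0,\dots,G_{N-1}$. These have full row rank, and hence so does $E$. Thus $\tilde S=E\operatorname{blkdiag}(S_0,\mathbf W)E\t\succ\bm 0$.
\end{proof}

\begin{remark}
We read ``full rank'' in \cite{BHB} as rank $n_x$, which is how it is used there. The theorem requires this reading. If $v\t G_k=0$ with $v\neq0$, then $v\t(x_{k+1}-A_kx_k)=0$ along uncontrolled trajectories, so $\tilde S$ is singular. Then $J$ is constant in every direction $Z$ with $Z\tilde S=\bm 0$.
\end{remark}

The condition in \cite[Thm.~2]{BHB} is $\Sigma\succeq S_d$, although the abstract and introduction of that paper describe the opposite inequality. The next example shows that the theorem has the correct direction.

\begin{example}(\textbf{Two global minimizers})
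Let $N=n_x=n_u=n_w=1$, $A_0=0$, $B_0=G_0=S_0=S_w=\lambda=1$ and $S_d=16$. For $\Th=[\theta,0]$ we have $\Sigma=1+\theta^2$ and
\[
J=\theta^2+\big(\sqrt{\Sigma}-4\big)^2=2\big(\sqrt{1+\theta^2}-2\big)^2+7.
\]
Both $\theta=\sqrt3$ and $\theta=-\sqrt3$ are global minimizers, and at both $\Sigma=4<S_d$.
\end{example}

\section{Second Order Conditions}\label{s:second}
We now state and prove the main theorem. The values of $\Omega,\Sigma,R$ at a fixed gain $\hat\Th$ are denoted by $\hat\Omega,\hat\Sigma,\hat R$. Neither $\hat\Th$ nor the direction $Z$ has to be causal.

\begin{theorem}\label{thm:main}(\textbf{Positivity of the Hessian})
If $\hat\Sigma\succeq S_d$, then for every $Z\neq\bm 0$,
\[
\hess J(\hat\Th)[Z]\ \ge\ 2\tr(Z\tilde SZ\t)\ >\ 0.
\]
\end{theorem}
\begin{proof}
Since $\hat\Sigma\succ\bm 0$, we have $\hat R\succ\bm 0$, and $R$ is smooth near $\hat\Th$. The symmetric matrix
\[
T:=S_d^{\half}\hat R^{-1}S_d^{\half}
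\]
satisfies $T\hat\Sigma T=S_d$ by \eqref{eq:defs}. If $Tv=\tau v$ with $v\ne0$, then
\[
\tau^2\,v\t\hat\Sigma v=v\t S_dv\le v\t\hat\Sigma v,
\]
so $\tau\le1$. Hence $T\preceq I$.

For every $\Th$, we have $\tr(\hat R^{-1}R^2)=\tr(T\Sigma)$ by \eqref{eq:defs}. Expanding a square therefore gives
\begin{equation}\label{eq:square}
\big\|\hat R^{-\half}(R-\hat R)\big\|_F^2=\tr(T\Sigma-2R+\hat R).
\end{equation}
Use this to eliminate $\tr R$ from \eqref{eq:J}. With the constant $c:=\lambda\tr(S_d-\hat R)$, the result is
\begin{equation}\label{eq:decomp}
\boxed{\begin{aligned}
J(\Th)={}&c+\big\|\Th\tilde S^{\half}\big\|_F^2
+\lambda\big\|(I-T)^{\half}\Omega\tilde S^{\half}\big\|_F^2\\
&+\lambda\big\|\hat R^{-\half}(R-\hat R)\big\|_F^2.
\end{aligned}}
\end{equation}
The first square has Hessian $2\tr(Z\tilde SZ\t)$, which is positive by Proposition~\ref{prop:S}. The second is convex, because $\Omega$ is affine in $\Th$. The third vanishes at $\hat\Th$, so it is minimized there. Thus the last two squares have nonnegative Hessians at $\hat\Th$, and the claim follows.
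\end{proof}

\section{First Order Conditions and Uniqueness}\label{s:first}
Under a causal policy, $w_{N-1}$ is independent of $(x_{N-1},u_{N-1})$. Hence
\begin{equation}\label{eq:floor}
\Sigma\succeq G_{N-1}S_wG_{N-1}\t\succ\bm 0\quad\text{for all }\Th\in\mathcal C,
\end{equation}
and $J$ is smooth on $\mathcal C$. We call $\hat\Th\in\mathcal C$ \emph{stationary} if the derivative of $J$ at $\hat\Th$ vanishes in every direction in $\mathcal C$. As $\mathcal C$ is a subspace, this is the Lagrange multiplier condition of \cite[Sec.~IV]{BHB}, and every local minimizer satisfies it.

\begin{corollary}\label{cor:unique}(\textbf{Global optimality})
If $\hat\Th\in\mathcal C$ is stationary and $\hat\Sigma\succeq S_d$, then
\[
J(\hat\Th+Z)\ge J(\hat\Th)+\tr(Z\tilde SZ\t)\quad\text{for all }Z\in\mathcal C.
\]
In particular, $\hat\Th$ is the unique global minimizer of $J$ on $\mathcal C$.
\end{corollary}
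\begin{proof}
Let $q$ be the quadratic obtained by deleting the third square from \eqref{eq:decomp}. That square is nonnegative and vanishes at $\hat\Th$. So $J\ge q$ everywhere, and $J$ and $q$ have the same value and gradient at $\hat\Th$. For $Z\in\mathcal C$, the expansion of $q(\hat\Th+Z)$ thus has constant term $J(\hat\Th)$, no linear term, and a quadratic term of at least $\tr(Z\tilde SZ\t)$.
\end{proof}

It is remarked in \cite[Sec.~III]{BB22} that the covariance condition cannot be checked before the problem is solved. The bound \eqref{eq:floor} identifies a case in which it can.

\begin{corollary}(\textbf{Strict convexity})
If $\Sigma\succeq S_d$ throughout $\mathcal C$, then $J$ is strictly convex on $\mathcal C$ and has exactly one minimizer there. This applies whenever $G_{N-1}S_wG_{N-1}\t\succeq S_d$.
\end{corollary}
\begin{proof}
Strict convexity follows from Theorem~\ref{thm:main}. Since
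\[
\tr(\Sigma+S_d-2R)=\big\|S_d^{-\half}(R-S_d)\big\|_F^2\ge0,
\]
we have $J\ge\tr(\Th\tilde S\Th\t)$. So $J$ is continuous and coercive on $\mathcal C$, and it attains its minimum. The last assertion follows from \eqref{eq:floor}.
\end{proof}

\section{Conclusions}\label{s:conclusion}
We proved the theorem of Balci, Halder and Bakolas by completing a square. Up to a constant and a nonnegative remainder that vanishes at the chosen gain, the covariance part of the Wasserstein cost is an ordinary quadratic terminal cost with weight $I-T$. The covariance condition serves only to make this weight positive semidefinite. Positivity of the Hessian and global optimality of a stationary gain are then inherited from a convex quadratic.

\appendix
The exact derivatives of $J$ were not needed above. We derive them here to show that \eqref{eq:square} also replaces the Jacobian computations of \cite{BHB}.

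\begin{proposition}
Suppose only that $\hat\Sigma\succ\bm 0$. Define $T$ as above and put $H:=\bm F\bm{H_u}$. Given $Z$, put $Y:=HZ\tilde S\hat\Omega\t$, and let $\dot R$ be the unique solution of
\begin{equation}\label{eq:lyap}
\hat R\dot R+\dot R\hat R=S_d^{\half}(Y+Y\t)S_d^{\half}.
\end{equation}
Then $\nabla J(\hat\Th)=2\big(\hat\Th+\lambda H\t(I-T)\hat\Omega\big)\tilde S$, and
\begin{align}
\hess J(\hat\Th)[Z]={}&2\tr\!\big((I+\lambda H\t(I-T)H)Z\tilde SZ\t\big)\nonumber\\
&+2\lambda\big\|\hat R^{-\half}\dot R\big\|_F^2.\label{eq:hess}
\end{align}
\end{proposition}
\begin{proof}
Identity \eqref{eq:square} needs only $\hat R\succ\bm 0$. It shows that $J$ is the quadratic
\[
c+\tr(\Th\tilde S\Th\t)+\lambda\tr\big((I-T)\Omega\tilde S\Omega\t\big)
\]
plus $\lambda$ times the square in \eqref{eq:square}. The quadratic gives the stated gradient and the first term of \eqref{eq:hess}. Along $\hat\Th+tZ$, differentiating $R^2=S_d^{\half}\Sigma S_d^{\half}$ at $t=0$ shows that $R=\hat R+t\dot R+O(t^2)$. So the square equals $t^2\|\hat R^{-\half}\dot R\|_F^2+O(t^3)$, which gives the second term.
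\end{proof}

To put \eqref{eq:hess} in matrix form, let $L:=S_d^{\half}\hat R^{-1}S_d^{-\half}$ and $X:=S_d^{\half}\hat R^{-1}\dot R\hat R^{-1}S_d^{\half}$. Multiplying \eqref{eq:lyap} by $S_d^{\half}\hat R^{-2}$ on the left and by its transpose on the right gives
\[
LX+XL\t=\hat\Sigma^{-1}(Y+Y\t)\hat\Sigma^{-1}.
\]
Multiplying \eqref{eq:lyap} instead by $\hat R^{-1}\dot R\hat R^{-1}$ and taking traces gives $\|\hat R^{-\half}\dot R\|_F^2=\tr(Y\t X)$. Now $\vect Y=V\vect Z$ with $V:=\hat\Omega\tilde S\otimes H$, and $\vect(Y\t)=K_0\vect Y$ with $K_0$ the commutation matrix. The Kronecker sum $L\oplus L:=L\otimes I+I\otimes L$ is invertible, since $L$ has positive eigenvalues. Hence \eqref{eq:hess} is the quadratic form in $\vect Z$ of the matrix
\begin{align*}
&2\tilde S\otimes\big(I+\lambda H\t(I-T)H\big)\\
&\quad+2\lambda V\t(L\oplus L)^{-1}\big(\hat\Sigma^{-1}\otimes\hat\Sigma^{-1}\big)(I+K_0)V.
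\end{align*}
This is the formula of \cite[Thm.~1]{BHB}, where $\hat R^{-1}$ and $T$ are called $M$ and $\tilde M$, with one correction: the inverse on the Kronecker sum is missing in the arXiv version of that paper.

\end{document}
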